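\documentclass[draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem*{restated}{Lemma~\ref{lem:power} (restated)}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Generalized Universal Coding of Finite-State Sources with Arbitrarily Small Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A generalized universal coding of integers (GUCI) is a variable-to-variable length code whose rate is at most a constant multiple of the entropy, however small the entropy is. The GUCIs of Yan, Lin and Han use the run-length dictionary and serve memoryless sources. This paper treats hidden Markov sources with $s$ states, without mixing or positivity assumptions.
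First, for a fixed $s$ and a fixed alphabet of $k\geq2$ letters, we give a probability assignment whose redundancy on every word is at most $(d/2+s^2)\log(\ell+2)+O(\log\log(\ell+4))$. Here $d$ is the number of parameters and $\ell$ is the code length of the word under the best $s$-state source. The length of the word does not appear.
Next, we consider dictionaries whose parsing trees have at most $W$ branches; the run-length dictionary has one. For irreducible sources of positive entropy rate, the optimal expansion factor is $1+\Theta(\log\log W/\log W)$ as $W\to\infty$, with a coefficient between $(k-1)s^2/2$ and $(k+2)s^2/2$.
Finally, for irreducible $s$-state sources on the non-negative integers with decreasing emission distributions and finite positive entropy rate, every expansion factor above $1$ is achieved with finitely many branches.
\end{abstract}

\section{Introduction}
A lossless code may fix the length of its source blocks, the length of its codewords, or neither. In the first two cases, which include the Huffman and Tunstall codes, the rate is bounded away from zero. Codes of the third kind, termed variable-to-variable length (VV) codes, can follow the entropy all the way down.

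Elias~\cite{Elias} studied memoryless sources with a decreasing probability distribution (DPD) $P$ on the integers. His universal coding of integers (UCI) keeps the expected codeword length within a constant factor of $\max\{1,H(P)\}$. The best factor was recently found to be $2.000124\ldots$~\cite{YHZ}. Yan, Lin and Han~\cite{YLH} removed the maximum by passing to VV codes. They call a VV code $\C$ with rate $R_\C(P)$ a generalized universal coding of integers (GUCI) if
\begin{equation}\label{eq:guci}
R_\C(P)\leq K_\C\,H(P)
\end{equation}
for every DPD with $0<H(P)<\infty$. With the run-length dictionary $\D_{RLE}=\{0^ia\mid i\geq0,\ a\geq1\}$ they achieved the expansion factor $K_\C=2$. For memoryless sources, ratios that tend to $1$ as more symbols are coded together go back to Elias~\cite{Elias}; see also Foster \emph{et al.}~\cite{FSW}.

Small entropy is often caused by memory, as in a scan line made of long black and white runs. The standard guarantees for sources with memory are additive. For a family with $d$ parameters, the redundancy on $n$ letters is about $\frac d2\log n$~\cite{KT,Ris}. An upper bound of this form also holds for hidden Markov sources~\cite{GB}, and Han \emph{et al.}~\cite{HJW} gave lower bounds of the same order. Universal variable-to-fixed length codes with $W$ phrases have redundancy of order $\log\log W/\log W$ for each fixed memoryless or Markov source~\cite{TW,VKV}, but a finite dictionary cannot satisfy \eqref{eq:guci}. Kosaraju and Manzini~\cite{KM,Man} proved multiplicative bounds for strings of low empirical entropy. Their factors are constants larger than $1$, and their reference models have no hidden states.

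The obstacle is the term $\log n$. A word with a bounded number of long runs carries $O(\log n)$ bits, so the standard redundancy is comparable to the whole code length. One can postpone the end of a phrase until its information is a large multiple of $\log n$. However, a phrase may then contain arbitrarily many runs, and the parsing tree has infinitely many branches, whereas that of $\D_{RLE}$ has one. We call the number of branches the \emph{width} of the dictionary.

This paper shows that $n$ can be replaced by the information content of the word, and uses this to find how the optimal expansion factor depends on the width. The contributions are as follows.
\begin{enumerate}
\item For hidden Markov sources with $s$ states and $d$ parameters over a finite alphabet, one probability assignment has redundancy at most
\[
\frac d2\log(\ell+2)+s^2\log\big(2+\min\{\ell,\log n\}\big)+O(\log\log(\ell+4))
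\]
on every word of length $n$ whose best code length in the family is $\ell$. The implied constant depends only on the family (Theorem~\ref{thm:red}).
\item Fix $s\geq1$ and $k\geq2$. For irreducible $s$-state sources of positive entropy rate on $k$ letters, the optimal expansion factor $K^*_{s,k}(W)$ at width $W$ satisfies, as $W\to\infty$,
\begin{equation}\label{eq:main}
\frac{(k-1)s^2}{2}-o(1)\leq\big(K^*_{s,k}(W)-1\big)\frac{\log W}{\log\log W}\leq\frac{(k+2)s^2-s}{2}+o(1)
\end{equation}
(Theorems~\ref{thm:lower} and~\ref{thm:upper}). The upper bound holds word by word, with no additive term.
\item For every $s$ and $\varepsilon>0$, a code of finite width achieves the expansion factor $1+\varepsilon$ for all irreducible $s$-state integer sources with decreasing emission distributions and $0<H(P)<\infty$ (Theorem~\ref{thm:int}).
\item The main tool is a curvature inequality. Over a finite alphabet, in logarithmic parameters, the second derivative of the code length of any word is at most $(2s)^{O(s)}$ times one plus that code length (Theorem~\ref{thm:curv}).
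\end{enumerate}

Two earlier ideas are related to the last item. In online convex optimization, smoothness yields regret that is logarithmic in the loss of the comparator~\cite{OCG}; hidden Markov losses are not convex. In perturbation theory, the stationary distribution of a Markov chain is stable under small relative changes of the entries~\cite{OC,TVW}. We need an estimate of that kind at every finite time.

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:def} defines GUCI for finite-state sources and proves the lower bound. Section~\ref{sec:curv} proves the curvature inequality, and Section~\ref{sec:red} the redundancy bound. The codes are constructed in Section~\ref{sec:code}. Section~\ref{sec:con} gives the conclusions.

\section{Preliminaries}\label{sec:pre}
\subsection{Notations}
We write $\N=\{0,1,\ldots\}$, $\N^+=\{1,2,\ldots\}$ and $\log=\log_2$. The length of a word $x$ is $|x|$. For a measure $Q$ on infinite sequences, $Q(x)$ is the measure of the sequences that begin with $x$. The all-one column vector is $\one$. The Elias $\delta$ code~\cite{Elias} is a prefix code on $\N^+$ with
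\begin{equation}\label{eq:delta}
|\delta(m)|\leq\log m+1+2\log(1+\log m).
\end{equation}

\subsection{Finite-state sources}
Let $S=\{1,\ldots,s\}$, and let the alphabet $\A$ be $\{0,\ldots,k-1\}$ with $k\geq2$, or $\N$. A \emph{graph} is a set $\G\subseteq S\times\A\times S$ of labeled edges in which the set $\G_i$ of edges leaving each state $i$ is nonempty. It is \emph{complete} if $\G=S\times\A\times S$. A \emph{parameter} $\theta$ consists of a probability distribution on each $\G_i$, extended by zero outside $\G$. Put
\[
M_a(i,j)\triangleq\theta(i,a,j),\qquad M_{x_1\cdots x_n}\triangleq M_{x_1}\cdots M_{x_n},\qquad P_{\theta,i}(x)\triangleq(M_x\one)(i).
\]
A \emph{finite-state source}, or hidden Markov source, is a mixture $P$ of $P_{\theta,1},\ldots,P_{\theta,s}$. It is \emph{irreducible} if $\sum_aM_a$ is irreducible. Its first $n$ letters are $X^n$, and $H(P)\triangleq\limsup_nH(X^n)/n$.

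For a given graph over a finite alphabet, the best code length of $x$ is
\[
\ell(x)\triangleq\min_{\theta,i}\log\frac1{P_{\theta,i}(x)}.
\]
Since $P_{\theta,i}(xy)\leq P_{\theta,i}(x)\max_jP_{\theta,j}(y)$, we have
\begin{equation}\label{eq:super}
\ell(xy)\geq\ell(x)+\ell(y).
\end{equation}

Two classes of sources on complete graphs are considered. The class $\F_{s,k}$ contains the irreducible sources on $k$ letters with $H(P)>0$. The class $\F_{s,\N}$ contains the irreducible sources on $\N$ with $0<H(P)<\infty$ and
\begin{equation}\label{eq:dec}
\theta(i,a,j)\geq\theta(i,a+1,j)\quad\text{for all }i,a,j.
\end{equation}
Thus $\F_{1,\N}$ is the class studied in~\cite{YLH}.

A source $P$ in either class has no atoms. Indeed, the stationary source with the same parameter is ergodic and dominates a positive multiple of $P$. An atom would confine both to one periodic orbit, and then $H(P)=0$.

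\subsection{Variable-to-variable length codes}
A VV code $\C=(\D,\varphi)$ consists of a prefix-free set $\D$ of nonempty words, termed \emph{phrases}, and a binary prefix code $\varphi$ on $\D$. The dictionary $\D$ is \emph{almost surely complete} (ASC) for a class if the output of every source in the class has a prefix in $\D$ with probability $1$. Our classes allow every initial distribution, so the entire output is then parsed almost surely.

Let $B_\C(x)$ be the total codeword length of the complete phrases in the parsing of $x$. The \emph{coding rate} is
\[
R_\C(P)\triangleq\limsup_{n\to\infty}\frac1n\E B_\C(X^n).
\]
For a memoryless source with finite mean phrase length, the renewal-reward theorem identifies this with the ratio of means used in~\cite{YLH}.

\section{Generalized universal coding of finite-state sources}\label{sec:def}
In this section, we give the definitions, discuss them, and prove a lower bound on the expansion factor.

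\begin{definition}
A VV code $\C$ is a GUCI for a class $\F$, with expansion factor $K_\C$, if its dictionary is ASC for $\F$ and \eqref{eq:guci} holds for all $P\in\F$.
\end{definition}

\begin{definition}
The width of a dictionary is the supremum of the sizes of the prefix-free sets formed by proper prefixes of its phrases. We denote by $K^*_{s,k}(W)$ the infimum of the expansion factors of the GUCIs for $\F_{s,k}$ of width at most $W$.
\end{definition}

If the width is $W$, the proper prefixes form a tree with $W$ finite or infinite branches. A phrase is then specified by a branch, a length and a last letter. The dictionary $\D_{RLE}$ has width $1$, and a finite dictionary with $W$ phrases has width at most $W$. Hence the width extends the usual dictionary size to the infinite dictionaries that \eqref{eq:guci} requires.

The bound on the number of states cannot be omitted. Given a code, take two phrases $w\neq w'$ and concatenate independent choices between them, with probabilities $1-p$ and $p$. This is an irreducible finite-state source. Its entropy rate tends to $0$ with $p$, while the coding rate is at least $1/\max\{|w|,|w'|\}$.

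The lower bound adapts the counting argument of Rissanen~\cite{Ris}. We first give an auxiliary lemma, whose dimension count follows the classical theory of identifiability~\cite{Gil}.

\begin{lemma}\label{lem:pack}
Let $d'=(k-1)s^2$ and $0<\eta<1$. There is $c>0$ such that, for all large $n$, there are a set $\Theta_n$ of at least $cn^{d'/2}$ strictly positive parameters on the complete graph and disjoint sets $A_\theta\subseteq\A^n$, $\theta\in\Theta_n$, with
\[
P_{\theta,i}(A_\theta)\geq1-\eta,\qquad P_{\theta,i}(a)\leq k^{-(1-\eta)}\qquad(\theta\in\Theta_n,\ i\in S,\ a\in\A).
\]
\end{lemma}
\begin{proof}
For irreducible $\theta$ with stationary distribution $\pi$, let $\Phi(\theta)=(\pi M_x\one)_{x\in\A^{2s}}$. Let $Y$ have the rows $\pi M_0^t$ and let $Z$ have the columns $M_0^t\one$, for $0\leq t<s$. The entries of $YZ$ and $YM_aZ$ are linear functions of $\Phi(\theta)$.

For the deterministic cycle that repeats $0^{s-1}1$, we have $\pi M_0^t\one=\max\{s-t,0\}/s$, so $YZ$ is anti-triangular and invertible. By continuity and analyticity, $YZ$ is invertible on a dense set of strictly positive parameters. Choose such a $\theta_0$ so close to the uniform parameter that $P_{\theta_0,i}(a)<k^{-(1-\eta)}$ for all $i,a$. Near $\theta_0$,
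\[
M_a=Z(YZ)^{-1}(YM_aZ)Z^{-1}.
\]
The first column of $Z$ is $\one$. Thus $\theta$ is a smooth function of $\Phi(\theta)$ and of the other $s^2-s$ entries of $Z$. Therefore, the differential of $\Phi$ at $\theta_0$ has rank at least $(ks^2-s)-(s^2-s)=d'$, and $\Phi$ is bi-Lipschitz on some small closed $d'$-dimensional cube through $\theta_0$.

On this cube all transition probabilities are bounded below, so the state chains mix at a uniform geometric rate. Hence the vector of empirical $2s$-block frequencies of $X^n$ has mean square distance $O(1/n)$ from $\Phi(\theta)$, uniformly in $\theta$ and in the initial state. Let $\Theta_n$ be a grid of spacing $C/\sqrt n$ in the cube. Let $A_\theta$ contain the words whose frequency vector is strictly nearer to $\Phi(\theta)$ than to the image of any other grid point. For large $C$, Chebyshev's inequality completes the proof.
\end{proof}

\begin{theorem}\label{thm:lower}
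For fixed $s\geq1$ and $k\geq2$, as $W\to\infty$,
\[
K^*_{s,k}(W)\geq1+\left(\frac{(k-1)s^2}2-o(1)\right)\frac{\log\log W}{\log W}.
\]
\end{theorem}
\begin{proof}
Let $\C$ be a GUCI of width at most $W$. Fix $\eta\in(0,1)$ and apply Lemma~\ref{lem:pack} with $n=\lceil\eta\log_kW\rceil$. Group the phrases into \emph{blocks}, ending each block as soon as it has at least $n$ letters. The possible blocks form a prefix-free set, and so do their encodings. For a block $w$, put
\[
b(w)\triangleq\min\{B_\C(w),|w|\log k\},\qquad\mu(w)\triangleq2^{-b(w)-1}.
\]
By the Kraft inequality, $\mu$ has total mass at most $1$. Hence, for some $\theta\in\Theta_n$, the blocks that begin with a word of $A_\theta$ have $\mu$-mass at most $1/|\Theta_n|$. Let $P=P_{\theta,1}\in\F_{s,k}$, and let $w_1,w_2,\ldots$ be the blocks of its output.

Let $P'$ be the conditional law of $w_j$ given the earlier blocks. Under $P'$, the block begins in $A_\theta$ with probability at least $1-\eta$. The log-sum inequality gives
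\begin{equation}\label{eq:excess}
\E_{P'}\big[b(w_j)+\log P'(w_j)\big]=\sum_wP'(w)\log\frac{P'(w)}{\mu(w)}-1\geq(1-\eta)\log|\Theta_n|-2\triangleq\Delta,
\end{equation}
and $\Delta>0$ for large $W$.

If $|w_j|>n+t$, then a proper prefix of a phrase, of length $t$, starts at one of the first $n$ positions of $w_j$. There are at most $W$ such prefixes. Thus
\begin{equation}\label{eq:tail}
P'(|w_j|>n+t)\leq nWk^{-(1-\eta)t},\qquad\E_{P'}|w_j|\leq\nu\triangleq n+\frac{\log_k(nW)}{1-\eta}+c_\eta,
\end{equation}
where $c_\eta$ depends only on $\eta$.

Let $J\leq m$ be the number of blocks that start within $X^m$. The event $\{J\geq j\}$ depends only on $w_1,\ldots,w_{j-1}$. Therefore $m\leq\nu\,\E J$, and \eqref{eq:excess} gives
\[
\E\sum_{j\leq J}b(w_j)\geq\E\log\frac1{P(w_1\cdots w_J)}+\Delta\,\E J\geq H(X^m)+\frac{\Delta m}{\nu}.
\]
Moreover, $B_\C(X^m)\geq\sum_{j<J}b(w_j)$. By \eqref{eq:tail}, $\E b(w_J)\leq\log k\cdot\E\max_{j\leq m}|w_j|=O(\log m)$ as $m\to\infty$. Hence $R_\C(P)\geq H(P)+\Delta/\nu$. Since $H(P)\leq\log k$,
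\[
K_\C-1\geq\frac{\Delta}{\nu\log k}\geq\left(\frac{1-\eta}{\eta+(1-\eta)^{-1}}\cdot\frac{d'}2-o(1)\right)\frac{\log\log W}{\log W},
\]
where $o(1)$ does not depend on $\C$. As $\eta$ is arbitrary, the theorem follows.
\end{proof}

\section{Runs and the curvature of the code length}\label{sec:curv}
In this section and the next, a graph $\G$ over a finite alphabet is fixed. We show that a word with small $\ell$ consists of few runs, and deduce that its code length depends mildly on the parameter.

A \emph{run} is a finite prefix of a sequence $pvvv\cdots$ with $v$ nonempty and $|pv|\leq s$. The first step below is a probabilistic form of the Morse--Hedlund argument~\cite{MH}.

\begin{lemma}\label{lem:runs}
Let $\ell(x)<\infty$.
\begin{enumerate}
\item The word $x$ is a concatenation of at most $\ell(x)+1$ words of the form $pv^mp'$, where $m\in\N$ and $|p|,|v|,|p'|\leq s$.
\item There is $q\in\{1,\ldots,s\}$ such that $x_t=x_{t-q}$ whenever $2^{\ell(x)+3s}<t\leq|x|$.
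\end{enumerate}
\end{lemma}
\begin{proof}
1) We claim that every word $y$ with $P_{\theta,i}(y)>1/2$ is a run. This is clear if $|y|\leq s$. Otherwise, each of the $s+1$ longest suffixes of $y$ has probability greater than $1/2$ from some state. Two of them, obtained by deleting $t$ and $t'$ letters with $0\leq t<t'\leq s$, share this state. The two events intersect, so the shorter suffix is a prefix of the longer one. The longer one therefore has period $t'-t$, which proves the claim.

Write $x=y_1\cdots y_Jy_{J+1}$, where each $y_j$ with $j\leq J$ is the shortest prefix of the remaining word that is not a run, and $y_{J+1}$ is a possibly empty run. Every piece has the required form. The claim gives $\ell(y_j)\geq1$ for $j\leq J$, so $J\leq\ell(x)$ by \eqref{eq:super}.

2) Let $j\leq J$. Then $y_j=pv^mp'$, where $|pv|\leq s$, $|p'|\leq|v|$, and $p'$ is not a prefix of $v$. The words $pv^tp'$, $t\in\N$, form a prefix-free set. Thus $a_t\triangleq P_{\theta,i}(pv^tp')$ satisfies $\sum_ta_t\leq1$. For $1\leq r\leq m/s$, the eigenvalues of $M_v^r$ lie in the closed unit disk, and the Cayley--Hamilton theorem gives
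\[
a_m\leq\sum_{l=1}^s\binom sl a_{m-lr}.
\]
Summing over $r$ yields $\lfloor m/s\rfloor a_m\leq2^s-1$, and hence $(m+1)a_m\leq s2^s$. As $|y_j|\leq s(m+1)$, maximizing $a_m$ over $\theta,i$ gives $|y_j|\leq s^22^s2^{\ell(y_j)}$.

A sum of numbers that are at least $2$ does not exceed their product. Therefore $|y_1\cdots y_J|\leq s^22^{s}2^{\ell(x)}$. After the first $s$ letters of $y_{J+1}$, we have $x_t=x_{t-q}$ for a fixed $q\leq s$. Finally, $s^22^s+s\leq2^{3s}$.
\end{proof}

Next, we let the parameter depend on a real variable $\zeta$. Dots denote derivatives in $\zeta$.

\begin{definition}
Let $\beta>0$. A $C^2$ function $w\geq0$ on $\mathbb R$ is $\beta$-regular if $|\dot w|\leq\beta w$ and $|\ddot w|\leq\beta^2w$. A substochastic matrix $M(\zeta)$ is $\beta$-regular if all entries of $M$ and of $\one-M\one$ are $\beta$-regular.
\end{definition}

A regular function is positive everywhere or identically zero. Sums of $\beta$-regular functions are $\beta$-regular, their quotients are $3\beta$-regular, and the constants add under multiplication. The constants also add under matrix multiplication, because $\one-MM'\one=(\one-M\one)+M(\one-M'\one)$. Principal submatrices of a $\beta$-regular matrix are $\beta$-regular.

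For a positive function $w$, put
\[
\Gamma(w)\triangleq-\frac{d^2}{d\zeta^2}\ln w\,\Big|_{\zeta=0}.
\]
In inequalities involving $\Gamma$, all functions are evaluated at $\zeta=0$, and zero terms are omitted. A $\beta$-regular $w$ has $\Gamma(w)\leq2\beta^2$. Furthermore,
\begin{equation}\label{eq:gamma}
\Gamma(w_1w_2)=\Gamma(w_1)+\Gamma(w_2),\qquad\Gamma(w)\leq\sum_j\frac{w_j}{w}\Gamma(w_j)\quad\text{if }w=\sum_jw_j.
\end{equation}
The gap in the second relation is the variance of $\dot w_j/w_j$ under the weights $w_j/w$. A regular matrix is termed \emph{$C$-tame}, where $C\geq0$, if each nonzero entry $w$ satisfies $\Gamma(w)\leq C\log(2/w)$.

\begin{lemma}\label{lem:prod}
If $w$ is a nonzero entry or row sum of a product of $J$ matrices of size $N\times N$, each $C$-tame, then
\[
\Gamma(w)\leq C\big(J\log(2N)+\log(1/w)\big).
\]
\end{lemma}
\begin{proof}
Expand $w$ as a sum of at most $N^J$ products $w_\omega$ of $J$ entries. Each has $\Gamma(w_\omega)\leq C(J+\log(1/w_\omega))$. Now use \eqref{eq:gamma} and the fact that the distribution $(w_\omega/w)_\omega$ has entropy at most $J\log N$.
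\end{proof}

The next lemma is the essential step, since its bound does not depend on the exponent. It is proved in the Appendix.

\begin{lemma}\label{lem:power}
There are constants $C_N=(2N)^{O(N)}$ such that every power of a $\beta$-regular $N\times N$ matrix is $\beta^2C_N$-tame.
\end{lemma}

For $u\in\mathbb R^{\G}$, let $\theta(u)$ be the parameter whose restriction to each $\G_i$ is proportional to $(\exp u_e)_{e\in\G_i}$. We can now prove the main theorem of this section.

\begin{theorem}\label{thm:curv}
There are constants $1\leq\Lambda_s=(2s)^{O(s)}$ with the following property. Let $\G$ be a graph with $s$ states over a finite alphabet, let $u,\xi\in\mathbb R^\G$, and let $x$ be a word with $P_{\theta(u),i}(x)>0$. Put
\[
f(\zeta)\triangleq1+\log\frac1{P_{\theta(u+\zeta\xi),i}(x)},\qquad\gamma\triangleq\sqrt{\Lambda_s}\,\|\xi\|_\infty.
\]
Then $\ddot f\leq\gamma^2f$ and $f(1)\leq\ee^\gamma f(0)$. If $\dot f(0)=0$, then $f(1)\leq f(0)\cosh\gamma$.
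\end{theorem}
\begin{proof}
For the first inequality, we may assume $\|\xi\|_\infty=1$ and $\zeta=0$. Write $\theta=\theta(u+\zeta\xi)$. For $e\in\G_j$,
\[
\dot\theta_e=\theta_e(\xi_e-\bar\xi),\qquad\ddot\theta_e=\theta_e\big((\xi_e-\bar\xi)^2-V\big),
\]
where $\bar\xi$ and $V$ are the mean and variance of $\xi$ under $\theta$ on $\G_j$. Thus each $\theta_e$ is $2$-regular, and so is each $M_a$. Hence $M_v$ is $2s$-regular whenever $|v|\leq s$.

By Lemma~\ref{lem:runs}, $M_x$ is a product of at most $3(\ell(x)+1)\leq3f(0)$ powers of such matrices. Lemmas~\ref{lem:prod} and~\ref{lem:power} give
\[
\ddot f(0)\ln2\leq4s^2C_s\big(3\log(2s)+1\big)f(0),
\]
which is the first inequality.

For the other two, let $\gamma>0$. For every real $\zeta$,
\[
f(\zeta)=f(0)\cosh(\gamma\zeta)+\dot f(0)\frac{\sinh(\gamma\zeta)}\gamma+\int_0^\zeta\frac{\sinh(\gamma(\zeta-t))}{\gamma}\big(\ddot f(t)-\gamma^2f(t)\big)\,dt,
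\]
and the integral is at most $0$. Since $f>0$, letting $\zeta\to-\infty$ shows that $\dot f(0)\leq\gamma f(0)$. Taking $\zeta=1$ proves both claims.
\end{proof}

\begin{remark}
Averaging over $x\in\A^n$ shows that the Fisher information of $X^n$ in the direction $\xi$ is at most $\Lambda_s\|\xi\|_\infty^2(1+H(X^n))$. In this sense, the entropy bounds the effective sample size of a hidden Markov source.
\end{remark}

\section{A redundancy bound independent of the length}\label{sec:red}
In this section, we mix over finite grids of parameters. Let
\[
g\triangleq|\G|,\qquad d\triangleq g-s,\qquad\sigma\triangleq\sum_{i\in S}\max_{a\in\A}\big|\{j\mid(i,a,j)\in\G\}\big|\leq s^2.
\]
Here $d$ is the number of free parameters. If the state and the letter determine the next state, then $\sigma=s$.

For $h,b\in\N^+$, put $n_h\triangleq2^{2^h+3s}$ and $\epsilon_b\triangleq(3g\Lambda_s2^b)^{-1/2}$. An \emph{$(h,b)$-box} is a product $\prod_{e\in\G}I_e$ in which
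\begin{itemize}
\item exactly one edge of each $\G_i$ has $I_e=\{0\}$;
\item at most $\sigma$ edges have $I_e=[0,\ln(n_h+1)]$;
\item all other edges have $I_e=[0,b]$.
\end{itemize}
Divide each nontrivial interval into as few equal parts of length at most $\epsilon_b$ as possible. The division points, including the endpoints, define a grid in the box. Let $U_{h,b}$ be the union of these grids over all $(h,b)$-boxes. Then
\begin{equation}\label{eq:grid}
|U_{h,b}|\leq3^g(3b/\epsilon_b)^d\big(\ln(n_h+1)\big)^\sigma.
\end{equation}

\begin{lemma}\label{lem:grid}
If $|y|\leq n_h$ and $\ell(y)+2\leq2^b$, then there are $u\in U_{h,b}$ and $i\in S$ with
\[
\log\frac1{P_{\theta(u),i}(y)}\leq\ell(y)+2g+1.
\]
\end{lemma}
\begin{proof}
Let $(\theta,i)$ attain $\ell(y)$. Let $m_e$ be the expected number of uses of the edge $e$, conditioned on the output $y$. Clearly $m_e\leq n_h$.

Call an edge $(j,a,j')$ \emph{light} if $P_{\theta,j}(a)\leq1/2$. At most $\sigma$ edges are not light. Doubling the weights of all light edges leaves every $M_a$ substochastic. Hence the number $Z$ of uses of light edges satisfies $P_{\theta,i}(y)\,\E[2^Z\mid y]\leq1$. By Jensen's inequality, $m_e\leq\ell(y)$ for each light edge.

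Next, we take a smoothed Baum--Welch step~\cite{BPSW}. With $m^{(j)}=\sum_{e\in\G_j}m_e$, let
\[
\theta'_e\triangleq\frac{m_e+1}{m^{(j)}+|\G_j|},\qquad u'_e\triangleq\ln(m_e+1)-\min_{e'\in\G_j}\ln(m_{e'}+1)\qquad(e\in\G_j).
\]
Then $\theta'=\theta(u')$, and the bounds on $m_e$ place $u'$ in an $(h,b)$-box. By Jensen's inequality and the nonnegativity of relative entropy,
\[
\log\frac{P_{\theta',i}(y)}{P_{\theta,i}(y)}\geq\sum_{e:\,m_e>0}m_e\log\frac{\theta'_e}{\theta_e}\geq\sum_{j:\,m^{(j)}>0}m^{(j)}\log\frac{m^{(j)}}{m^{(j)}+|\G_j|}\geq-2g.
\]

Let $u^*$ minimize $F(u)\triangleq1-\log P_{\theta(u),i}(y)$ on this box. Then $F(u^*)\leq\ell(y)+2g+1\leq3g2^b$. Round each coordinate of $u^*$ to the nearest grid value, obtaining $u$. Coordinates at endpoints do not move, and the partial derivatives of $F$ at $u^*$ vanish in all other coordinates. Thus the derivative of $F$ at $u^*$ in the direction $u-u^*$ is zero. Theorem~\ref{thm:curv} applies with $\gamma^2\leq1/(3g2^b)$, and
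\[
F(u)\leq F(u^*)\cosh\gamma\leq F(u^*)(1+\gamma^2)\leq F(u^*)+1.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:red}
For every graph $\G$ over a finite alphabet, there is a probability measure $Q$ on infinite sequences such that every word $x$ with $n=|x|\geq1$ and $\ell=\ell(x)<\infty$ satisfies
\begin{equation}\label{eq:red}
\log\frac1{Q(x)}\leq\ell+\frac d2\log(\ell+2)+\sigma\log\big(2+\min\{\ell,\log n\}\big)+(d+4)\log\log(\ell+4)+c_\G,
\end{equation}
where $0<c_\G=O(gs\log(2g))$.
\end{theorem}
\begin{proof}
Define a process $Q_{h,b}$ as follows. Choose $u\in U_{h,b}$, $i\in S$ and $q\in\{1,\ldots,s\}$ uniformly and independently. Draw the first $n_h$ letters from $P_{\theta(u),i}$, and continue by the rule $x_t=x_{t-q}$. Let
\[
Q\triangleq\sum_{h,b\geq1}\frac{Q_{h,b}}{h(h+1)b(b+1)}.
\]

Given $x$, put $\lambda=2+\min\{\ell,\log n\}$, $h=\lceil\log\lambda\rceil$ and $b=\lceil\log(\ell+2)\rceil\geq h$. Let $y$ be the prefix of $x$ of length $\min\{n,n_h\}$, so that $\ell(y)\leq\ell$. If $n>n_h$, then $\log n>2^h\geq\lambda$, which forces $\ell\leq2^h$. In that case, Lemma~\ref{lem:runs} shows that the rest of $x$ follows the rule for some $q$. Applying Lemma~\ref{lem:grid} to $y$, we obtain in either case
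\[
\log\frac1{Q(x)}\leq\ell+2g+1+2\log s+\log|U_{h,b}|+4\log(b+1).
\]
Inequality \eqref{eq:red} now follows from \eqref{eq:grid}, because $2^b\leq2(\ell+2)$, $b+1\leq2\log(\ell+4)$ and $\ln(n_h+1)\leq4s\lambda$.
\end{proof}

\begin{remark}
When $\ell$ is proportional to $n$, the redundancy in \eqref{eq:red} is $\frac d2\log n+O(\log\log n)$. For Markov chains, this coefficient is optimal~\cite{Ris}.

The term containing $\sigma$ cannot be deleted. Let $\G$ be a cycle of $s$ edges labeled $1$, with a loop labeled $0$ at each state, so that $d=\sigma=s$. The words $0^{m_1-1}1\cdots0^{m_s-1}1$ with $2^J<m_j\leq4^J$ form a prefix-free set. They have $2^{-\ell}=\prod_jm_j^{-1}(1-1/m_j)^{m_j-1}$. Thus $sJ\leq\ell\leq4sJ$, and the sum of $2^{-\ell}$ over these words is at least $(J/(2\ee))^s$. Consequently, every $Q$ has redundancy at least $d\log\ell-O(1)$ on some words with arbitrarily large $\ell$.
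\end{remark}

\section{Construction of GUCI of finite width}\label{sec:code}
We end a phrase when its best code length first exceeds a threshold, as is done in universal versions of the Tunstall code~\cite{TW,VKV}. No limit is placed on the length of a phrase. Theorem~\ref{thm:red} ensures that the width is nevertheless finite.

\begin{lemma}\label{lem:code}
Let $\A$ be countable. Let $\ell$ be a finite nonnegative function on words that satisfies \eqref{eq:super}. Let $Q$ be a positive function on words whose sum over every prefix-free set is at most $1$. Suppose that
\[
\log(1/Q(x))\leq\ell(x)+r(\ell(x))
\]
for all $x$, where $r$ is positive, nondecreasing and concave on $[0,\infty)$. For $T>0$, the dictionary
\[
\D_T\triangleq\{xa\mid a\in\A,\ \ell(x)\leq T<\ell(xa)\}
\]
has width at most $2^{T+r(T)}$, and there is a VV code $\C=(\D_T,\varphi)$ with
\[
B_\C(x)\leq\left(1+\frac{r(T)+1}T\right)\ell(x)\quad\text{for every word }x.
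\]
\end{lemma}
\begin{proof}
By \eqref{eq:super}, $\ell$ does not decrease when a word is extended, so $\D_T$ is prefix-free. Each proper prefix $x$ of a phrase has $Q(x)\geq2^{-T-r(T)}$, which bounds the width.

By the Kraft inequality, we can take $|\varphi(w)|=\lfloor\log(1/Q(w))\rfloor+1$. Since $(r(t)+1)/t$ is nonincreasing and $\ell(w)>T$, the stated inequality holds for each phrase $w$. Summing over the phrases of $x$ and using \eqref{eq:super} completes the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Fix $s\geq1$ and $k\geq2$. For all large $W$, there is a VV code $\C$ of width at most $W$, ASC for $\F_{s,k}$, such that
\begin{equation}\label{eq:point}
B_\C(x)\leq K\log\frac1{P(x)},\qquad K=1+\left(\frac{(k+2)s^2-s}2+o(1)\right)\frac{\log\log W}{\log W},
\end{equation}
for every word $x$ and every $s$-state source $P$ on $k$ letters. Here $o(1)$ tends to $0$ as $W\to\infty$ and depends on neither $x$ nor $P$. In particular, $\C$ is a GUCI for $\F_{s,k}$ with expansion factor $K$. Its dictionary is recognized by a finite automaton.
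\end{theorem}
\begin{proof}
On the complete graph, $d=ks^2-s$, $\sigma=s^2$, and $\ell$ is finite. By Theorem~\ref{thm:red}, Lemma~\ref{lem:code} applies with
\begin{equation}\label{eq:r}
r(t)=\left(\frac d2+s^2\right)\log(t+2)+(d+4)\log\log(t+4)+c_\G.
\end{equation}
Choose $T$ with $T+r(T)=\log W$. Then $T=(1-o(1))\log W$, and \eqref{eq:point} follows from $\ell(x)\leq\log(1/P(x))$. Taking expectations gives $R_\C(P)\leq KH(P)$.

By Lemma~\ref{lem:runs}, each word with $\ell(x)\leq T$ is a prefix of one of finitely many eventually periodic sequences. Hence only finitely many infinite sequences have no prefix in $\D_T$. The sources in $\F_{s,k}$ have no atoms, so $\D_T$ is ASC. Finally, $\{x\mid\ell(x)\leq T\}$ contains either all or finitely many of the prefixes of each of these eventually periodic sequences. It is therefore a regular language, and so is $\D_T$.
\end{proof}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together prove \eqref{eq:main}. We now turn to integer sources.

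\begin{theorem}\label{thm:int}
For every $s\geq1$ and $\varepsilon>0$, there is a VV code $\C$ on $\N$ of finite width, ASC for $\F_{s,\N}$, such that
\[
B_\C(x)\leq(1+\varepsilon)\log\frac1{P(x)}
\]
for every word $x$ and every $s$-state source $P$ that satisfies \eqref{eq:dec}. In particular, $\C$ is a GUCI for $\F_{s,\N}$ with expansion factor $1+\varepsilon$.
\end{theorem}
\begin{proof}
Let $\ell_\N(x)$ be the infimum of $\log(1/P_{\theta,i}(x))$ over $i$ and over all $\theta$ that satisfy \eqref{eq:dec}. It is finite and satisfies \eqref{eq:super}. By \eqref{eq:dec}, $P_{\theta,i}(a)\leq1/(a+1)$, and hence
\begin{equation}\label{eq:wyner}
\ell_\N(x)\geq\sum_t\log(x_t+1).
\end{equation}
Choose $k\geq2$ such that $1+2\log(1+\log y)\leq\frac\varepsilon2\log y$ for all $y\geq k$. Let $\bar x$ have the letters $\min\{x_t,k-1\}$. For $t\in I\triangleq\{t\mid x_t\geq k-1\}$, put $m_t=x_t-k+2$.

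Merging all letters $a\geq k-1$ turns $\theta$ into a parameter $\bar\theta$ on $k$ letters. By \eqref{eq:dec}, $\theta(i,x_t,j)\leq\bar\theta(i,k-1,j)/m_t$ for $t\in I$. Thus, with $\ell$ taken on the complete graph with $k$ letters,
\begin{equation}\label{eq:merge}
\ell_\N(x)\geq\ell(\bar x)+\sum_{t\in I}\log m_t.
\end{equation}

Take $Q$ from Theorem~\ref{thm:red}, and let $Q'(x)\triangleq Q(\bar x)\prod_{t\in I}2^{-|\delta(m_t)|}$. Then $\sum_aQ'(xa)\leq Q'(x)$, so $Q'$ sums to at most $1$ on prefix-free sets. For $t\in I$, inequality \eqref{eq:delta} and the choice of $k$ give $|\delta(m_t)|\leq\log m_t+\frac\varepsilon2\log(x_t+1)$. From \eqref{eq:wyner} and \eqref{eq:merge}, with $r$ as in \eqref{eq:r}, we obtain
\[
\log\frac1{Q'(x)}\leq\ell_\N(x)+\frac\varepsilon2\ell_\N(x)+r(\ell_\N(x)).
\]
Apply Lemma~\ref{lem:code} to $\ell_\N$, $Q'$ and the function $\varepsilon t/2+r(t)$, with $T$ so large that $(r(T)+1)/T\leq\varepsilon/2$. This gives finite width and the stated inequality. By \eqref{eq:wyner}, an infinite sequence with no prefix in $\D_T$ is eventually zero. There are countably many such sequences, so $\D_T$ is ASC.
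\end{proof}

\section{Conclusions}\label{sec:con}
For hidden Markov sources with a fixed number of states and a fixed finite alphabet, the cost of universality is logarithmic in the information content of a word, whatever its length. As a result, VV codes of finite width keep the ratio of rate to entropy close to $1$ on all of $\F_{s,k}$, and also on the integer class $\F_{s,\N}$. For $\F_{s,k}$, the optimal excess over $1$ is of order $\log\log W/\log W$. The two coefficients in \eqref{eq:main} differ by a factor less than $4$, which tends to $1$ as $k$ grows. We have not determined the exact coefficient, nor whether $\Lambda_s$ can be made polynomial in $s$. The dictionaries are large, and no claim of practical efficiency is made.

\appendix
We prove Lemma~\ref{lem:power}. The matrix-tree theorem controls the generating function of the powers of a matrix. Three auxiliary lemmas allow us to pass from this function to a single power. Throughout,
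\[
L\triangleq\operatorname{lcm}(1,2,\ldots,2N+1)=2^{O(N)},\qquad\kappa\triangleq(2N+2)^3+1.
\]
The first lemma uses the invariant polygon of Dmitriev and Dynkin~\cite{DD}.

\begin{lemma}\label{lem:eig}
Every eigenvalue $\lambda$ of a substochastic $N\times N$ matrix satisfies $|1-\lambda^L|\leq\kappa(1-|\lambda|^L)$.
\end{lemma}
\begin{proof}
Write $\lambda=r\ee^{\ii\omega}$. Let $\Omega\subset\mathbb C$ be the convex hull of $0$ and the coordinates of a right eigenvector. Then $\lambda\Omega\subseteq\Omega$. Thus the support function $h(\alpha)=\max_{z\in\Omega}\operatorname{Re}(z\ee^{-\ii\alpha})$ satisfies $h(\alpha)-rh(\alpha-\omega)\geq0$. With $\hat h(q)=\int_0^{2\pi}h(\alpha)\ee^{\ii q\alpha}d\alpha$, it follows that
\begin{equation}\label{eq:four}
|1-r\ee^{\ii q\omega}|\,|\hat h(q)|\leq(1-r)\hat h(0).
\end{equation}

The distribution $\mu=h+h''$ is a nonzero positive measure with at most $N+1$ atoms, namely the side lengths of $\Omega$ placed at the outer normals. (A segment has two sides.) Also $\hat\mu(q)=(1-q^2)\hat h(q)$. Let $J=2N+2$. The Fej\'er kernel $\sum_{|q|<J}(1-|q|/J)\ee^{\ii q\alpha}$ is nonnegative and equals $J$ at $0$. Centering it at the largest atom and integrating against $\mu$ gives
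\[
\sum_{|q|<J}(1-|q|/J)\,|\hat\mu(q)|\geq2\hat\mu(0).
\]
Hence some $1\leq q<J$ has $|\hat\mu(q)|\geq\hat\mu(0)/J$, and so $|\hat h(q)|\geq\hat h(0)/J^3>0$. By \eqref{eq:four},
\[
|1-\lambda^q|\leq J^3(1-r)+(r-r^q)\leq\kappa(1-r^q).
\]
Multiplying by the inequality $|\sum_{0\leq j<L/q}\lambda^{qj}|\leq\sum_{0\leq j<L/q}r^{qj}$ completes the proof.
\end{proof}

\begin{lemma}\label{lem:heavy}
A nonnegative $N\times N$ matrix $M$ with spectral radius $\rho>0$ has an index $a$ such that $M^{Lt}(a,a)\geq(2N)^{-4N}\rho^{Lt}$ for all $t\in\N$.
\end{lemma}
\begin{proof}
By the Perron--Frobenius theorem, some irreducible principal submatrix of $M$ is diagonally similar to $\rho\Pi$ with $\Pi$ stochastic. Choose $a$ of stationary probability at least $1/N$ for $\Pi$, and put $u_t=\Pi^t(a,a)$. Then $M^t(a,a)\geq\rho^tu_t$ and $u_{t+t'}\geq u_tu_{t'}$.

The expected number of visits to $a$ in a given number of steps is largest when a chain starts at $a$. Comparing with the stationary start for $\Pi^q$, we obtain
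\begin{equation}\label{eq:visits}
\sum_{t=0}^nu_{qt}\geq\frac{n+1}N\qquad(q,n\geq1).
\end{equation}
The case $q=1$, $n=2N-1$ shows that $u_q\geq1/(2N)$ for some $1\leq q<2N$. Fix this $q$, and let $\Sigma=\{t\in\N\mid u_{qt}\geq1/(2N)\}$. By \eqref{eq:visits}, $|\Sigma\cap[0,n]|\geq(n+1)/(2N)$. Since $0,1\in\Sigma$, this gives $|\Sigma\cap[1,n]|\geq n/(4N)$ for all $n\geq1$.

Mann's theorem~\cite{Mann} states that the density $\operatorname{dens}(\Sigma)=\inf_{n\geq1}|\Sigma\cap[1,n]|/n$ satisfies $\operatorname{dens}(\Sigma+\Sigma')\geq\min\{1,\operatorname{dens}(\Sigma)+\operatorname{dens}(\Sigma')\}$ for subsets of $\N$ that contain $0$. Thus every $t\in\N$ is a sum of $4N$ elements of $\Sigma$, and $u_{qt}\geq(2N)^{-4N}$. Finally, $q$ divides $L$.
\end{proof}

\begin{lemma}\label{lem:coef}
Let $V(z)=\sum_tv_tz^t=p(z)/\prod_{j=1}^D(1-\lambda_jz)$, where $D\geq1$, $p$ is a polynomial of degree at most $D$, and $|1-\lambda_j|\leq\kappa(1-|\lambda_j|)$ for all $j$. For every integer $\tau>2D$,
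\[
|v_\tau|\leq\frac{(2\kappa D)^{O(D)}}\tau\sup_{0<z\leq1-D/\tau}|V(z)|.
\]
\end{lemma}
\begin{proof}
Let $B$ be the supremum, and let $\lambda$ be one of the $\lambda_j$. The region $|1-\lambda|+\kappa|\lambda|\leq\kappa$ is convex and contains $0$, so it contains $\lambda'=(1-1/\tau)\lambda$. For $|\alpha|\leq\pi$, we have $|1-\lambda'\ee^{\ii\alpha}|\geq1-|\lambda'|\geq1/\tau$ and
\[
\frac{2|\alpha|}\pi\leq|1-\ee^{\ii\alpha}|\leq|1-\lambda'\ee^{\ii\alpha}|+|1-\lambda'|\leq2\kappa|1-\lambda'\ee^{\ii\alpha}|.
\]
Put $\eta=1/(2\pi\kappa)$. For $z=(1-1/\tau)(1+t)\ee^{\ii\alpha}$ with $0\leq t\leq\eta|\alpha|$, it follows that
\begin{equation}\label{eq:pole}
|1-\lambda z|\geq|1-\lambda'\ee^{\ii\alpha}|-\eta|\alpha|\geq\frac1{2\tau}.
\end{equation}
Hence $V$ has no pole on or inside the contour $z(\alpha)=(1-1/\tau)(1+\eta|\alpha|)\ee^{\ii\alpha}$, $|\alpha|\leq\pi$.

Lagrange interpolation of $p$ at the nodes $z_r=1-r/\tau$, $D\leq r\leq2D$, gives
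\[
V(z)=\sum_rV(z_r)\prod_{r'\neq r}\frac{z-z_{r'}}{z_r-z_{r'}}\prod_{j=1}^D\frac{1-\lambda_jz_r}{1-\lambda_jz}.
\]
On the contour, $\tau|z-z_r|\leq X\triangleq2\tau|\alpha|+3D$. Each factor of the first product therefore has modulus at most $X$. By \eqref{eq:pole}, each factor of the second has modulus at most $1+2X\leq3X$. Thus $|V(z)|\leq(D+1)(3X^2)^DB$. Moreover, $|z|^{-\tau-1}\leq8\ee^{-\eta\tau|\alpha|/2}$ and $|dz/d\alpha|\leq2$. Cauchy's formula now yields
\[
|v_\tau|\leq\frac{16(D+1)3^DB}{\pi\tau}\int_0^\infty(2y+3D)^{2D}\ee^{-\eta y/2}\,dy\leq\frac{(2\kappa D)^{O(D)}B}\tau.\qedhere
\]
\end{proof}

We also use elementary facts about $G=\sum_{t\geq0}B^t$, where $B$ is substochastic with spectral radius at most $\varrho<1$:
\begin{equation}\label{eq:green}
G(i,b)\leq G(b,b)\leq\frac1{1-\varrho},\qquad G(i,b)G(b,j)\leq G(b,b)G(i,j).
\end{equation}
They follow from $B^t(b,b)\leq\varrho^t$ and from splitting a path at its first visit to $b$.

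\begin{restated}
There are constants $C_N=(2N)^{O(N)}$ such that every power of a $\beta$-regular $N\times N$ matrix $M$ is $\beta^2C_N$-tame.
\end{restated}
\begin{proof}
After rescaling $\zeta$, we may assume $\beta=1$. We use induction on $N$, starting with $C_0=0$. Numerical values and eigenvalues refer to $\zeta=0$. Let $\rho$ be the spectral radius of $M$, and put
\[
\tau_1\triangleq\left\lceil\frac{2N}{L(1-\rho)}\right\rceil,
\]
with $\tau_1=\infty$ if $\rho=1$. Take $a$ from Lemma~\ref{lem:heavy}, or arbitrarily if $\rho=0$. Let $M_\circ$ be $M$ with row $a$ and column $a$ replaced by zeros. The proof has three parts: paths through $a$, powers up to $L\tau_1$, and all powers.

1) The $2N\times2N$ matrix
\[
A\triangleq\begin{pmatrix}M_\circ&M-M_\circ\\0&M\end{pmatrix}^{L}
\]
is substochastic and $L$-regular. Fix $i,j\leq N$, and let
\[
w_t\triangleq A^t(i,N+j)=M^{Lt}(i,j)-M_\circ^{Lt}(i,j).
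\]
Then $w_0=0$. For $t\geq1$, $w_t$ is the weight of the paths of length $Lt$ from $i$ to $j$ that visit $a$. We claim that
\begin{equation}\label{eq:claim}
\Gamma(w_\tau)\leq C'_N=(2N)^{O(N)}\qquad\text{whenever }1\leq\tau\leq\tau_1\text{ and }w_\tau>0.
\end{equation}

Let $D=6N$. If $\tau\leq2D$, then $w_\tau$ is $2DL$-regular, and the claim holds. Suppose $\tau>2D$. Then $\rho>1/2$ and $L\tau(1-\rho)\leq4N$, so that $\rho^{L\tau}\geq4^{-4N}$. For $t\leq\tau$, inserting a closed path of length $L(\tau-t)$ at the first visit to $a$ is an injective operation on pairs of paths. By Lemma~\ref{lem:heavy},
\begin{equation}\label{eq:mono}
w_\tau\geq M^{L(\tau-t)}(a,a)\,w_t\geq(8N)^{-4N}w_t.
\end{equation}

For $0<z\leq1-D/\tau$, let $G=(I-zA)^{-1}$ and $F(z)=G(i,N+j)=\sum_tw_tz^t$. By \eqref{eq:green},
\[
\sum_t(t+1)w_tz^t=\sum_{b=1}^{2N}G(i,b)G(b,N+j)\leq\frac{2N}{1-z}F(z)\leq\frac\tau3F(z).
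\]
Thus the terms with $t\geq\tau$ contribute at most a third of $F(z)$. From \eqref{eq:mono},
\begin{equation}\label{eq:F}
F(z)\leq\tfrac32\,\tau(8N)^{4N}w_\tau.
\end{equation}

The off-diagonal entries of $zA$ and the row sums of $I-zA$ are nonnegative and $L$-regular. By the all minors matrix-tree theorem~\cite{Cha}, the determinant and every cofactor of $I-zA$ are sums of products of at most $2N$ of these quantities. Hence $F(z)$ is a quotient of two $2NL$-regular functions, and
\begin{equation}\label{eq:Fdot}
|\dot F(z)|,\ |\ddot F(z)|\leq(6NL)^2F(z).
\end{equation}

As a function of $z$, $F$ is a polynomial of degree at most $2N$ divided by $\det(I-zA)$. Therefore, each of $\dot F=\sum_t\dot w_tz^t$ and $\ddot F=\sum_t\ddot w_tz^t$ is a polynomial of degree at most $D$ divided by $\det(I-zA)^3$. The eigenvalues of $A$ are $L$th powers of eigenvalues of $M$ or $M_\circ$. By Lemma~\ref{lem:eig}, we can apply Lemma~\ref{lem:coef} to $\dot F$ and $\ddot F$. With \eqref{eq:F} and \eqref{eq:Fdot}, this gives
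\[
|\dot w_\tau|,\ |\ddot w_\tau|\leq(2N)^{O(N)}w_\tau,
\]
which proves \eqref{eq:claim}. We may take $C'_N\geq2L^2$.

2) Let $1\leq\tau\leq\tau_1$. A nonzero entry of $M^{L\tau}$ is $w=w_\circ+w_\tau$, where $w_\circ=M_\circ^{L\tau}(i,j)$. Either $w_\circ=0$, or $w_\circ$ is an entry of a power of a $1$-regular matrix of size $N-1$. By \eqref{eq:gamma}, \eqref{eq:claim} and the induction hypothesis,
\[
\Gamma(w)\leq C_{N-1}\frac{w_\circ}w\log\frac2{w_\circ}+C'_N\leq C_{N-1}\left(\log\frac2w+1\right)+C'_N\leq C\log\frac2w,
\]
where $C\triangleq2C_{N-1}+C'_N$. Thus $M^{L\tau}$ is $C$-tame. For $0\leq r<L$, the matrix $M^r$ is $L$-regular, and so it is also $C$-tame.

3) Suppose $\rho<1$. By \eqref{eq:green}, the row sums of $\sum_tM^t$ are at most $N/(1-\rho)$. The row sums of $M^t$ do not increase with $t$, so those of $M^{L\tau_1}$ are at most $1/2$. Any power can be written as
\[
M^m=(M^{L\tau_1})^JM^{L\tau}M^r,\qquad0\leq\tau<\tau_1,\quad0\leq r<L.
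\]
If $\rho=1$, we omit the first factor and put $J=0$. In both cases, a nonzero entry $w$ of $M^m$ satisfies $J\leq\log(1/w)$. Lemma~\ref{lem:prod} gives
\[
\Gamma(w)\leq C\big((J+2)\log(2N)+\log(1/w)\big)\leq C\big(2\log(2N)+1\big)\log\frac2w.
\]
We can therefore take $C_N=(2\log(2N)+1)(2C_{N-1}+C'_N)$, and this recursion gives $C_N=(2N)^{O(N)}$.
\end{proof}

\end{document}
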